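# Lower bounds on the number of scenarios for value-at-risk and conditional value-at-risk with many normal instruments

Claude

*Autonomous unpublished manuscript*

Conditional value-at-risk (CVaR) is usually optimized by replacing the distribution of returns with finitely many scenarios. We ask how many scenarios are needed to reproduce the risk of every portfolio of $n$ jointly normal instruments to within $\varepsilon$ standard deviations. Monte Carlo sampling needs $O(n/\varepsilon^2)$. For large $n$, and $\varepsilon$ between two fixed negative powers of $n$, we show that no choice of scenarios and probabilities does much better in two settings. If both value-at-risk (VaR) and CVaR are required at one level above $1/2$, with short positions allowed, then $n^{1-o(1)}/\varepsilon^2$ scenarios are necessary. If CVaR is required on an interval of levels, then $n/\varepsilon^2$ are necessary up to logarithmic factors, even for long-only portfolios when the correlation matrix is well conditioned. In contrast, $O(n^{3/2}\varepsilon^{-1/2})$ scenarios reproduce CVaR alone at one level for all long-only portfolios.

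## 1. INTRODUCTION

Rockafellar and Uryasev (2000) showed that minimizing one convex function yields both the VaR and the CVaR of a portfolio. With $q$ scenarios, this minimization is a linear program with one extra variable per scenario. In their test with three normal instruments, Sobol points gave clearly smaller errors than pseudorandom points. Their method is intended for large portfolios, so it is natural to ask how much of this advantage remains when the number of instruments grows.

Much is known about improving on Monte Carlo sampling in fixed dimension. He and Wang (2021) give convergence rates for quasi-Monte Carlo estimates of VaR and CVaR. Melnikov and Milz (2024) prove uniform laws of large numbers for risk-averse optimization and report gains on normal portfolios. For two-stage programs of low effective dimension, Leövey and Römisch (2015) obtain rates near $1/q$. Fairbrother *et al.* (2015) save scenarios by aggregating those that never enter the tail.

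The closest lower bounds concern the approximation of the Euclidean norm in $\mathbb R^n$ by a sum of $q$ absolute values of linear forms. Bourgain *et al.* (1989) proved that relative error $\varepsilon$ requires $q\ge c(n)\varepsilon^{-2(n-1)/(n+2)}$. For fixed $n$ this is sharp (Matoušek 1996, Siegel 2023). For large $n$, the benchmark is the upper bound $O(n/\varepsilon^2)$ of Gordon (1985), which cannot be improved for randomly chosen forms (see Paouris *et al.* 2017). Li *et al.* (2021) obtained a lower bound of $\varepsilon^{-2}$, up to logarithms, for specially constructed non-Euclidean norms. We know of no earlier lower bound for the normal distribution that applies to all scenario sets and contains the product $n/\varepsilon^2$.

This paper proves such bounds for VaR and CVaR, and also for the Euclidean norm, when $\varepsilon$ is polynomially small in $n$. The scenarios may have unequal probabilities, may lie anywhere, and may be chosen with full knowledge of the distribution.

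## 2. DESCRIPTION OF THE RESULTS

Let the return vector $y\in\mathbb R^n$ be normal with mean $m$ and nonsingular covariance matrix $V$. The loss $-x\cdot y$ of a portfolio $x$ has mean $\mu(x)=-x\cdot m$ and standard deviation $\sigma(x)=|V^{1/2}x|$. Write $\gamma$ and $\Phi$ for the standard normal density and distribution function. The $\beta$-VaR and $\beta$-CVaR are

$$\alpha_\beta(x)=\mu(x)+c_1\sigma(x),\qquad \phi_\beta(x)=\mu(x)+c_2\sigma(x),$$

where $c_1=\Phi^{-1}(\beta)$ and $c_2=\gamma(c_1)/(1-\beta)$.

A *scenario set* consists of vectors $y_1,\dots,y_q\in\mathbb R^n$ with probabilities $\pi_1,\dots,\pi_q$. It defines

$$\tilde F_\beta(x,\alpha)=\alpha+\frac1{1-\beta}\sum_{k=1}^q\pi_k[-x\cdot y_k-\alpha]^+ .\tag{1}$$

The minimum over $\alpha$ is the scenario CVaR $\tilde\phi_\beta(x)$, and the smallest minimizer is the scenario VaR $\tilde\alpha_\beta(x)$ (Rockafellar and Uryasev 2000, 2002). We consider the requirements

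$$|\tilde\phi_\beta(x)-\phi_\beta(x)|\le\varepsilon\sigma(x),\tag{2}$$

$$|\tilde\alpha_\beta(x)-\alpha_\beta(x)|\le\varepsilon\sigma(x).\tag{3}$$

It is convenient to put $z=V^{1/2}x$ and $\xi_k=-V^{-1/2}(y_k-m)$. The loss in scenario $k$ is then $\mu(x)+z\cdot\xi_k$, and $\sigma(x)=|z|$. The following upper bound is standard.

**PROPOSITION 1** *Let $I\subset(0,1)$ be a compact interval and let $0<\varepsilon\le1$. There is $C=C(I)$ such that $q\ge Cn/\varepsilon^2$ independent, equally weighted samples satisfy (2) and (3) for all $x\in\mathbb R^n$ and $\beta\in I$, with probability at least $1/2$.*

*Proof.* Halfspaces have VC dimension $n+1$, so the largest error in their probabilities has expectation $O(\sqrt{n/q})$. By symmetrization and contraction, the same holds for the averages of $[z\cdot\xi-\alpha]^+$ over $|z|\le1$ and bounded $\alpha$ (see Vershynin 2018 for both facts). By Markov's inequality, both errors are $O(\sqrt{n/q})$ with probability at least $1/2$. The first estimate gives (3), since $\gamma$ is bounded below on compact intervals. It also confines the standardized minimizers of (1) to a bounded interval, so the second estimate gives (2). □

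Our first theorem concerns the simultaneous calculation of VaR and CVaR.

**THEOREM 1** *Fix $\beta\in(1/2,1)$, $A\ge1$, and $\delta>0$. Let $n$ be sufficiently large in terms of these constants, and let $n^{-A}\le\varepsilon\le n^{-1/A}$. If a scenario set satisfies (2) and (3) for all $x\in\mathbb R^n$, then*

$$q\ge n^{1-\delta}\varepsilon^{-2}.$$

By homogeneity, it is enough to assume (2) and (3) on a box around the origin. Such a box is the feasible set of a hedging problem in which every position may be adjusted.

The second theorem dispenses with VaR and with short positions, but asks the scenario set to serve a range of levels. Let $X_0$ be the set of portfolios with $x_j\ge0$ and $\sum_jx_j=1$.

**THEOREM 2** *Fix a compact interval $I\subset(0,1)$ of positive length and constants $A,K\ge1$. There is $C$ such that the following holds for all sufficiently large $n$ and $n^{-A}\le\varepsilon\le n^{-1/A}$. Suppose that the correlation matrix of $y$ has its eigenvalues in $[1/K,K]$. If a scenario set satisfies (2) for all $x\in X_0$ and $\beta\in I$, then*

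$$q\ge \frac{n}{\varepsilon^{2}(\log n)^{C}}.$$

If (2) is required for all $x\in\mathbb R^n$, the assumption on the correlations can be omitted, because a linear change of variables makes $V$ the identity.

Both theorems are proved in the Appendix. A bound on the mean square error over portfolios cannot suffice, since Monte Carlo sampling makes that quantity $O(1/q)$ regardless of $n$. We therefore start from a random portfolio and move in a direction adapted to the error there. The direction has length about $\sqrt n$, in units where it changes the loss in each normalized scenario only slightly. A smoothed version of the error varies slowly along this direction, so its derivative is controlled by its supremum. The length of the direction supplies the factor $n$.

## 3. AN APPLICATION TO PORTFOLIO OPTIMIZATION

Suppose that a scenario set is prepared before the portfolio constraints are known. The constraints may confine the optimum to any given portfolio, so a guarantee on all reported optimal values is a guarantee of the form (2). In the settings of the two theorems, the linear program based on (1) then needs nearly $n/\varepsilon^2$ auxiliary variables.

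This is a limitation of scenario models. Other linear programs approximate $\sigma(x)$ with $O(n\log(1/\varepsilon))$ variables (Ben-Tal and Nemirovski 2001).

The next example shows that the interval in Theorem 2 cannot be reduced to a point. It adapts the representation of a norm by separate squares used in conic programming (see Vielma *et al.* 2017).

**PROPOSITION 2** *Let $\beta\in(0,1)$ and let $N$ be a positive integer with $4N^2\ge n$. There is a set of at most $2nN+2$ scenarios such that*

$$\mu(x)+c_2\sigma(x)\sqrt{1-n/(4N^2)}\le\tilde\phi_\beta(x)\le\phi_\beta(x)\qquad(x\in X_0).$$

*Hence, for fixed $\beta$ and $0<\varepsilon\le1$, (2) can be achieved on $X_0$ with $O(n^{3/2}\varepsilon^{-1/2})$ scenarios.*

*Proof.* Put $s_l=(l-\tfrac12)/N$ for $l=1,\dots,N$, and define

$$R(z,t)=\frac t2+\frac1N\sum_{i=1}^n\sum_{l=1}^N\sum_{\pm}[\pm z_i-s_lt]^+ .$$

For $|s|\le1$, the sum $N^{-1}\sum_l[|s|-s_l]^+$ is the maximum of the tangents to $s^2/2$ at the multiples of $1/N$. It therefore lies between $s^2/2-1/(8N^2)$ and $s^2/2$. For $t\ge\max_i|z_i|$ this gives

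$$\frac t2\Big(1-\frac n{4N^2}\Big)+\frac{|z|^2}{2t}\le R(z,t)\le\frac t2+\frac{|z|^2}{2t}.$$

For smaller $t$, the function $R$ is nonincreasing in $t$, because $N^{-1}\sum_ls_l=1/2$. Thus $\min_tR$ lies between $|z|\sqrt{1-n/(4N^2)}$ and $|z|$, and it is attained in $[0,2|z|]$.

Set

$$\tau=1-\beta,\quad\tau_0=\min\Big\{\tau,\frac\beta{2n}\Big\},\quad\lambda=\frac{c_2\tau}{2\tau_0},\quad H=2\lambda\max_{X_0}\sigma,\quad \ell(x)=\mu(x)-\Big(1-\frac{\tau_0}\tau\Big)H.$$

Every affine function on $X_0$ is the loss in some scenario. Give the loss $\ell+H$ probability $\tau-\tau_0$, and give each loss $\ell\pm\lambda z_i/s_l$ probability $2\tau_0s_l/N$. These probabilities total $\tau-\tau_0+2n\tau_0\le1$. Give the remainder to the loss $\ell$. Substitution in (1) shows that

$$\tilde F_\beta(x,\ell(x)+\lambda t)\ge\mu(x)+c_2R(z,t),$$

with equality when $0\le\lambda t\le H$. Minimizing over $t$ completes the proof. □

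For three instruments and $N=32$, at most 194 scenarios reproduce every long-only CVaR to within 0.04% of $c_2\sigma(x)$. For comparison, Rockafellar and Uryasev (2000, Table 6) report errors of 0.06–0.57% in the optimal CVaR with 20 000 Sobol points. The scenarios of Proposition 2 are tied to one level, however, and do not aim to reproduce VaR.

## 4. AN APPLICATION TO MEAN ABSOLUTE DEVIATION

For normal returns, the mean absolute deviation used by Konno and Yamazaki (1991) is a multiple of $\sigma(x)$. Approximating it by scenarios is the norm approximation problem described in the Introduction. The argument for Theorem 2 shows that Gordon's bound for this problem is optimal up to logarithms when $\varepsilon$ is polynomially small.

**THEOREM 3** *Fix $A\ge1$. There is $C$ such that the following holds for all sufficiently large $n$ and $n^{-A}\le\varepsilon\le n^{-1/A}$. If $a_1,\dots,a_q\in\mathbb R^n$ satisfy*

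$$(1-\varepsilon)|z|\le\sum_{k=1}^q|a_k\cdot z|\le(1+\varepsilon)|z|\qquad(z\in\mathbb R^n),$$

*then $q\ge n\varepsilon^{-2}(\log n)^{-C}$.*

Equivalently, this many segments are needed for a zonotope to approximate the Euclidean ball to within $\varepsilon$. The same number of coordinates is needed to embed $\ell_2^n$ in $\ell_1^q$ with that accuracy. The proof is in the Appendix.

## 5. CONCLUDING REMARKS

For many normal instruments and polynomially small errors, Monte Carlo sampling uses almost the smallest possible number of scenarios in the settings of Theorems 1 and 2. No quasirandom sequence, reweighting, or scenario reduction method can save a fixed power of $n$ or of $1/\varepsilon$ there.

The bounds concern accuracy over all portfolios. They do not rule out small scenario sets for one optimization problem with known constraints. We have not determined the number of scenarios needed for CVaR alone at one fixed level when short positions are allowed. We also leave open whether the factors $n^{\delta}$ and $(\log n)^C$ can be removed.

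## APPENDIX

The letter $C$ denotes positive constants that depend only on the fixed parameters and may change from line to line. The dimension is always taken sufficiently large. A quantity is *negligible* if it decreases faster than every power of the dimension. The letters $G,G'$ denote independent standard normal variables or vectors.

We use three standard facts.

1. A polynomial $X$ of degree at most $D$ in normal variables satisfies $\|X\|_r\le r^{D/2}\|X\|_2$ for $r\ge2$ when it lies in a single Wiener chaos, and in general up to a factor depending on $D$ (hypercontractivity; see Janson 1997). By polar coordinates, the latter bound also holds for homogeneous polynomials on a sphere.
2. A polynomial of degree at most $L$ that is bounded by $M$ on $[-h,h]$ has derivative bounded there by $L^2M/h$ (A. A. Markov's inequality).
3. For every $c$, there are infinitely many even $k$ with $\gamma^{(k)}(c)\ne0$. Otherwise $\gamma(c+s)+\gamma(c-s)$ would be a polynomial in $s$.

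Theorems 2 and 3 follow from the next lemma. Its second step uses the comparison of trace and rank familiar from Alon (2003).

**LEMMA 1** *Fix $A\ge1$, $a\in(0,1]$, and $c\in\mathbb R$. Let $\Theta$ be a set of at most $3d$ unit vectors in $\mathbb R^d$ that includes the coordinate vectors. Put*

$$Q=\{v:|\theta\cdot v|\le a\text{ for all }\theta\in\Theta\},\qquad \Gamma(v)=E\big[\xi_0+\xi\cdot v/\sqrt d-c\big]^+,$$

*where $(\xi_0,\xi)$ is standard normal in $\mathbb R^{1+d}$. Let $f$ be an affine function plus the sum of the positive parts of $q\ge1$ affine functions. If $d$ is large, $d^{-A}\le\varepsilon\le d^{-1/A}$, and $|f-\Gamma|\le\varepsilon$ on $Q$, then $q\ge d\varepsilon^{-2}(\log d)^{-C}$.*

*Proof.* We may assume that $q\le d^{2A+1}$. Fix an even $D\ge4A+4$ with $\gamma^{(D-2)}(c)\ne0$.

*Step 1: smoothing.* Write the nonconstant positive parts as $w_k[\theta_k\cdot v-t_k]^+$, with $|\theta_k|=1$ and $w_k>0$. Let $Q'$ be the set on which $|\theta\cdot v|\le a/2$ for all $\theta\in\Theta\cup\{\theta_k\}$.

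The terms with $|t_k|\ge a/2$ are affine on $Q'$. Replace them by those affine functions and call the result $f_1$, so that $f_1=f$ on $Q'$. For every other term, convexity gives

$$w_ka/2\le f(a\theta_k)+f(-a\theta_k)-2f(0)\le C,$$

since $Q$ contains the ball of radius $a$. The affine part of $f_1$ is therefore bounded by $Cq$ on the ball of radius $a/2$. It follows that $g=f_1-\Gamma$ is $Cq$-Lipschitz on $\mathbb R^d$.

Put $s=1/\log d$ and $\bar g(v)=Eg(v+sG)$. For every orthogonal projection $P$, a union bound shows that $sPG\in Q'/4$ except with negligible probability. Hence $|\bar g|\le2\varepsilon$ on $Q'/2$.

For $v,u\in Q'/4$, consider $\psi(t)=\bar g(v+tu)$. We have $|\theta_k\cdot u|\le1$ and $|u|\le\sqrt d$. Both $\sup|\gamma^{(l)}|$ and the $l$th absolute moment of a standard normal variable are at most $\sqrt{l!}$. Differentiating the terms of $\psi$ therefore gives

$$|\psi^{(l)}|\le Cq\,s^{-l}\,l!\qquad(l\ge2).$$

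Consequently the Taylor polynomial of $\psi$ at $0$, of a suitable degree $L=O(\log d)$ with $L\ge D$, is bounded by $3\varepsilon$ on $[-s/2,s/2]$. Repeated use of fact 2 yields

$$|\partial_u^{\,l}\bar g(v)|\le C\varepsilon(\log d)^{3l}\qquad(v,u\in Q'/4,\ 1\le l\le D).\tag{4}$$

All derivatives of $\bar g$ of these orders are bounded on $\mathbb R^d$ by powers of $d$. Events of negligible probability can therefore be ignored in the expectations below.

*Step 2: a tensor of low rank.* Let $T=E\nabla^D\bar g(sG)$. Then $T=T_1-T_0$, where

$$T_1=\sum_kb_k\theta_k^{\otimes D},\qquad T_0=E\big[b(\xi)(\xi/\sqrt d)^{\otimes D}\big]$$

for some numbers $b_k$, and

$$b(\xi)=E_G\,\gamma^{(D-2)}\big(\sqrt2\,s\,\xi\cdot G/\sqrt d-c\big).$$

Note that $|b(\xi)|\le C$ and $|b(\xi)-\gamma^{(D-2)}(c)|\le Cs|\xi|/\sqrt d$.

Let $P$ be an orthogonal projection of rank at least $d/2$. Apply $P$ in all $D$ slots of $T$, $T_1$, and $T_0$, and arrange the results as square matrices $M$, $M_1$, and $M_0$, with $D/2$ slots on each side. Under this operation, $\theta^{\otimes D}$ becomes a matrix of rank at most one and trace $|P\theta|^D$. By Jensen's inequality,

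$$|\operatorname{tr}M_0|\ge2^{-D/2}|\gamma^{(D-2)}(c)|-Cs\ge1/C.$$

On the other hand, $(D-1)!!\operatorname{tr}M=E\,T(PG',\dots,PG')$. Applying (4) with $v=sG$ and $u=sPG'$ gives

$$|\operatorname{tr}M|\le C\varepsilon(\log d)^{4D}=o(1).$$

Thus $|\operatorname{tr}M_1|\ge1/C$. Since $M_1$ has rank at most $q$, its Hilbert–Schmidt norm is at least $1/(C\sqrt q)$. Also, with $\xi'$ an independent copy of $\xi$,

$$\|M_0\|^2\le\|T_0\|^2\le C\,E|\xi\cdot\xi'/d|^D\le Cd^{-D/2}=o(1/q).$$

We conclude that, uniformly in $P$,

$$\|M\|^2\ge1/(Cq).\tag{5}$$

*Step 3: choice of a direction.* Let $U(G)$ be the componentwise projection of $\nabla\bar g(sG)$ onto the Wiener chaos of order $D-1$, and put $\Sigma=E\,UU^{\mathsf T}$. Gaussian integration by parts gives

$$e\cdot\Sigma e=\frac{s^{2D-2}}{(D-1)!}\,\|T(e,\cdot,\dots,\cdot)\|^2\qquad(e\in\mathbb R^d).$$

Take $P$ to be the projection onto the eigenvectors belonging to the $\lceil d/2\rceil$ smallest eigenvalues of $\Sigma$. By (5), these eigenvalues sum to at least $s^{2D-2}/(Cq)$. Hence at least $d/2$ eigenvalues are as large as $s^{2D-2}/(Cqd)$, and

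$$\operatorname{tr}\Sigma^{1/2}\ge s^{D-1}\sqrt{d/q}\,/C.\tag{6}$$

Now put $u=\Sigma^{-1/2}U$, taking the inverse on the range of $\Sigma$. Then

$$E[u\cdot\nabla\bar g(sG)]=E[u\cdot U]=\operatorname{tr}\Sigma^{1/2}.$$

For every unit vector $\theta$, the variable $\theta\cdot u$ lies in the chaos of order $D-1$ and has variance at most one. Fact 1 with $r=(\log d)^2$ and a union bound show that $u/(\log d)^D\in Q'/4$ except with negligible probability. By (4),

$$\operatorname{tr}\Sigma^{1/2}\le C\varepsilon(\log d)^{D+3}.$$

Together with (6), this proves the lemma. □

*Proof of Theorem 1.* Put $c=c_1>0$ and $\tau=1-\beta$. We may assume that $q\le n^{2A+1}$. Write $\xi_k=\sqrt n\,r_k\theta_k$ with $r_k\ge0$ and $|\theta_k|=1$, and put $\rho_{ik}=\theta_i\cdot\theta_k$.

Let $S$ be the sphere of radius $\sqrt n$. Expectations over $v\in S$ refer to the uniform distribution, and $U$ denotes one coordinate of $v$. Define

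$$f(v)=\sum_k\pi_k[r_k\theta_k\cdot v-c]^+,\qquad e(r)=E[rG-c]^+ .$$

The function (1) is $\tau^{-1}$-Lipschitz in $\alpha$. Therefore (2) and (3), applied with $z=v/\sqrt n$, imply

$$|f(v)-e(1)|\le2\varepsilon,\qquad\sum_k\pi_k\mathbf 1\{r_k\theta_k\cdot v\ge c-\varepsilon\}\ge\tau\qquad(v\in S).\tag{7}$$

*Step 1: harmonics and constants.* Let $Z_j$ be the orthonormal polynomial of degree $j$ for the distribution of $U$, with positive leading coefficient. The moments of $U$ converge to those of $G$, so the coefficients of $Z_j$ converge to those of the normalized Hermite polynomial.

For unit $\theta$, the function $Z_j(\theta\cdot v)$ is a spherical harmonic of degree $j$. The Funk–Hecke formula (see Dai and Xu 2013) states that

$$E[\varphi(\theta\cdot v)Z_j(\theta'\cdot v)]=E[\varphi(U)Z_j(U)]\,P_j(\theta\cdot\theta'),\qquad P_j(\rho)=\frac{Z_j(\sqrt n\rho)}{Z_j(\sqrt n)}.\tag{8}$$

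For fixed $j$, convergence of the coefficients and Young's inequality give

$$|P_j(\rho)-\rho^j|\le\tfrac12|\rho|^j+Cn^{-j/2}\qquad(|\rho|\le1).\tag{9}$$

Put $b=\min\{1/A,1/4\}$, $\kappa=\min\{b/2,\delta/11\}$, and $\Lambda=n^\kappa$. Fix an integer $J\ge(4A+4)/\kappa$. By fact 3, we can fix even integers $D_0,\dots,D_J$ with

$$D_0\ge2A+4,\qquad D_{l+1}\ge2D_l,\qquad\gamma^{(D_l-2)}(c)\ne0.$$

For $D$ among these integers, let $B_D(r)=E\big[[rU-c]^+Z_D(U)\big]$. This function is 1-Lipschitz and satisfies $|B_D(r)|\le r$. Moreover, $B_D(1)\to\gamma^{(D-2)}(c)/\sqrt{D!}$ as $n\to\infty$.

There is thus a constant $\eta\in(0,1/2)$ such that each $B_D$ has constant sign and absolute value at least $\eta$ on $[1-\eta,1+\eta]$. Call scenario $k$ *regular* if $|r_k-1|\le\eta$.

*Step 2: most scenarios are regular.* We can write $G=\chi U$, where $\chi\ge0$ is independent of $U$ and $n\chi^2$ is chi-squared with $n$ degrees of freedom. Then $E(\chi-1)^2\le2/n$. Put $W=\sum_k\pi_kr_k$. Averaging the first inequality of (7) gives

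$$\sum_k\pi_ke(r_k)\le e(1)+2\varepsilon+W\sqrt{2/n}.$$

Since $e(r)\ge r/\sqrt{2\pi}-c$, it follows that $W\le C$.

Let $a(r)=\Pr(rG>c)$, so that $a(1)=\tau$. The density of $rG$ near $c$ is bounded uniformly in $r$, and $\Pr(\chi<1-n^{-1/4})\le2n^{-1/2}$. Averaging the second inequality of (7) therefore gives $\sum_k\pi_ka(r_k)\ge a(1)-Cn^{-b}$. Hence

$$\sum_k\pi_kH(r_k)\le Cn^{-b},\qquad\text{where }H(r)=e(r)-e(1)-\frac{a(r)-a(1)}c .$$

Differentiation gives $H'(r)=\gamma(c/r)(1-r^{-2})$. Thus $H$ vanishes at $1$, is positive elsewhere on $[0,\infty)$, and grows linearly. It follows that

$$\sum_{k\text{ not regular}}\pi_k(1+r_k)\le Cn^{-b}.\tag{10}$$

*Step 3: selection of scenarios.* We first extract a nearly isotropic part of the scenario set, by a minimax argument in the manner of Maurey (1974). On $S$,

$$\sum_k\pi_kr_k|\theta_k\cdot v|\le f(v)+f(-v)+2c\le C.$$

By homogeneity, $\sum_{k\text{ regular}}\pi_k|\theta_k\cdot w|\le C|w|/\sqrt n$ for all $w$. Average this over a centered normal vector $w$ whose covariance matrix $Y$ has trace one. The result is

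$$\sum_{k\text{ regular}}\pi_k(\theta_k\cdot Y\theta_k)^{1/2}\le C/\sqrt n .$$

Let $\mathcal I$ be the set of regular $i$ with $\pi_i\ge1/(8q)$. By (10), it has probability at least $3/4$. For each $Y$, the indices $i\in\mathcal I$ with $\theta_i\cdot Y\theta_i\le C/n$ therefore have probability at least $1/2$. The minimax theorem now gives weights $0\le\nu_i\le\pi_i$ on $\mathcal I$, of total mass at least $1/2$, such that

$$\sum_i\nu_i(\theta_i\cdot w)^2\le C/n\qquad(|w|=1).\tag{11}$$

For $i\in\mathcal I$, put

$$p_l(i)=\sum_{k\text{ regular}}\pi_k\rho_{ik}^{D_l}.$$

These numbers lie in $[1/(8q),1]$. For each $i$, there are consequently an index $l<J$ and a power $p$ of $1/2$ with

$$p/2<p_l(i)\le p,\qquad p_{l+1}(i)\ge(8q)^{-1/J}p_l(i).$$

There are $O(\log n)$ possible pairs $(l,p)$. Keep a class of indices with a common pair and with $\nu$-mass at least $1/(C\log n)$, and set the other weights to zero. This preserves (11). Put $D=D_{l+1}$. Since $(8q)^{1/J}\le\sqrt\Lambda$, we have

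$$\sum_i\sum_{k\text{ regular}}\nu_i\pi_k\rho_{ik}^D\ge\frac p\Lambda,\qquad p\ge\frac1{8q},\qquad n^{-(D-1)/2}\le\frac pn.\tag{12}$$

On the retained indices, the nonnegative matrix $(\rho_{ij}^{D_l}\nu_j)$ has row sums at most $p$. It has the same nonzero eigenvalues as $\sum_i\nu_i\theta_i^{\otimes D_l}(\theta_i^{\otimes D_l})^{\mathsf T}$, whose norm is therefore at most $p$. Because $D\ge2D_l$, every unit vector $w$ and every retained $i$ satisfy

$$\sum_j\nu_j(\theta_j\cdot w)^D\le p,\qquad\sum_j\nu_j|\rho_{ij}|^{D-1}\le p.\tag{13}$$

*Step 4: a test function.* Define the spherical harmonic

$$h(v)=\sum_i\nu_iZ_D(\theta_i\cdot v).$$

By (8),

$$E[fh]=\sum_{i,k}\nu_i\pi_kB_D(r_k)P_D(\rho_{ik}).$$

As in Sidelnikov (1974), we exploit the positivity of even powers. By (9) and (12), the regular scenarios contribute at least $\eta p/(2\Lambda)-Cp/n$ in absolute value. By (9), (10), and (13), the others contribute at most $Cn^{-b}p$. Hence

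$$|E[fh]|\ge p/(C\Lambda).\tag{14}$$

Next we bound the Euclidean gradient $\nabla h=\sum_i\nu_iZ_D'(\theta_i\cdot v)\theta_i$. The Gegenbauer polynomials with parameter $\lambda=(n-2)/2$ satisfy

$$(C_D^\lambda)'=2\sum_{j=D-1,D-3,\dots}(j+\lambda)C_j^\lambda .$$

Comparison of leading coefficients shows that $C_j^\lambda(t/\sqrt n)$ equals $Z_j(t)$ times a factor of exact order $n^{j/2}$. Thus $Z_D'=\sum_{j<D}a_jZ_j$ with $a_j^2\le Cn^{-(D-1-j)}$. By (8) and (9),

$$\big|E[Z_D'(\theta_i\cdot v)Z_D'(\theta_j\cdot v)]\big|\le C\big(|\rho_{ij}|^{D-1}+n^{-(D-1)/2}\big).$$

Now use $2|st|\le s^2+t^2$ together with (11)–(13). For every unit vector $w$,

$$E(w\cdot\nabla h)^2\le Cp\sum_i\nu_i(\theta_i\cdot w)^2\le Cp/n.$$

Let $\Omega$ be the set of $v\in S$ at which

$$|w\cdot v|\le\Lambda,\qquad|w\cdot\nabla h(v)|\le\Lambda\sqrt{p/n}$$

whenever $w$ is a coordinate vector or one of the $\theta_k$. On $S$, the odd polynomial $w\cdot\nabla h$ agrees with a homogeneous polynomial of degree $D-1$. Fact 1 and a union bound therefore show that the complement of $\Omega$ has negligible probability.

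Write $\nabla_Sh=\nabla h-(v\cdot\nabla h)v/n$ for the tangential gradient. On $\Omega$ we have $|\nabla h|\le\Lambda\sqrt p$. The tangent vector $u=\nabla_Sh/(2\Lambda^2\sqrt{p/n})$ then satisfies

$$|u|\le\sqrt n,\qquad|\theta_k\cdot u|\le1\quad(k=1,\dots,q).\tag{15}$$

*Step 5: smoothing.* Let $g(v)$ be the average of $f$ over $\{v'\in S:v\cdot v'=n/2\}$. Then $|g-e(1)|\le2\varepsilon$. The averaging commutes with rotations, so $g$ is $W$-Lipschitz. It is also self-adjoint and multiplies harmonics of degree $D$ by $P_D(1/2)\ge1/C$. Integration by parts and (14) give

$$|E[\nabla_Sg\cdot\nabla_Sh]|=\frac{D(D+n-2)}n\,P_D(1/2)\,|E[fh]|\ge\frac p{C\Lambda}.\tag{16}$$

To bound the same quantity from above, write $g(v)=\sum_{r_k>0}\pi_kr_k\,g_k(\theta_k\cdot v)$, where

$$g_k(t)=\mathcal K\Big(\frac t2-\frac c{r_k},\ \frac12\sqrt{3(1-t^2/n)}\Big),\qquad\mathcal K(t,\omega)=E[t+\omega U']^+ .$$

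Here $U'$ has a density $\varrho$ proportional to $([1-t^2/n]^+)^{(n-4)/2}$. The first partial derivatives of $\mathcal K$ are bounded. Its second partial derivatives are $\pm\omega^{-1}(t/\omega)^j\varrho(t/\omega)$ for $j=0,1,2$. For fixed $i,j$ and large $n$, the function $t^j\varrho^{(i)}(t)$ is bounded uniformly in $t$ and $n$. Thus every derivative of $g_k$ of fixed positive order is bounded on $|t|\le\sqrt n/2$, uniformly in $k$ and $n$.

Fix $v\in\Omega$ with $u\ne0$, put $\zeta=|u|/\sqrt n$, and follow the great circle

$$v(t)=v\cos\zeta t+\zeta^{-1}u\sin\zeta t .$$

By (15), each function $\theta_k\cdot v(t)$ and all its derivatives are bounded by $\Lambda+1$ for $|t|\le1$. Hence $\psi(t)=g(v(t))-e(1)$ satisfies $|\psi^{(L)}|\le C_L\Lambda^L$ there, for every fixed $L\ge1$.

Choose a fixed integer $L\ge\max\{2,A/\kappa\}$, so that $\Lambda^{-L}\le\varepsilon$. The Taylor polynomial of $\psi$ of degree $L-1$ is then bounded by $C\varepsilon$ on $[-\Lambda^{-2},\Lambda^{-2}]$. By fact 2,

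$$|u\cdot\nabla_Sg(v)|=|\psi'(0)|\le C\varepsilon\Lambda^2 .$$

The complement of $\Omega$ contributes negligibly to (16), by the Cauchy–Schwarz inequality. Therefore

$$\frac p{C\Lambda}\le C\varepsilon\Lambda^4\sqrt{p/n}.$$

Since $p\ge1/(8q)$, we obtain $q\ge n/(C\varepsilon^2\Lambda^{10})\ge n^{1-\delta}\varepsilon^{-2}$. □

*Proof of Theorem 2.* By homogeneity, (2) holds on the nonnegative orthant. After rescaling the instruments, we may assume that $V$ is the correlation matrix.

For an integrable loss $X$, let $H_X(\tau)$ be the integral of its quantile function over $[1-\tau,1]$. This function is concave, equals $\tau$ times the $(1-\tau)$-CVaR, and satisfies

$$E[X-\alpha]^+=\max_{0\le\tau\le1}\{H_X(\tau)-\tau\alpha\}.\tag{17}$$

Fix a compact interval $I'$ of positive length in the interior of $\Phi^{-1}(I)$, and let $c$ be its midpoint. For $X=G$ and $\alpha\in I'$, the maximum in (17) is attained inside the interval $1-I$. By strict concavity, it exceeds the values at both endpoints of that interval by a fixed positive amount.

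Now let $X$ be the standardized scenario loss of a nonzero long-only portfolio. By (2), $|H_X-H_G|\le\varepsilon$ on $1-I$. For small $\varepsilon$, concavity forces the maximum for $X$ to be attained in $1-I$ as well. Hence

$$\big|E[X-\alpha]^+-E[G-\alpha]^+\big|\le\varepsilon\qquad(\alpha\in I').\tag{18}$$

Let $x^0$ be the positive multiple of $(1,\dots,1)$ with $\sigma(x^0)=1$. Its coordinates are at least $1/\sqrt{Kn}$. Put $z^0=V^{1/2}x^0$, identify the orthogonal complement of $z^0$ with $\mathbb R^d$, where $d=n-1$, and consider $z=z^0+v/\sqrt d$.

Let $\Theta$ consist of the coordinate vectors of $\mathbb R^d$ and the normalized nonzero projections of the rows of $V^{-1/2}$ onto $\mathbb R^d$. These rows have length at most $\sqrt K$. Choose a sufficiently small constant $a\le1/(2K)$. Then, for every $v$ in the set $Q$ of Lemma 1, the portfolio $V^{-1/2}z$ is nonnegative, $|z|\le2$, and $c/|z|\in I'$. By (18),

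$$\Big|\sum_k\pi_k[z\cdot\xi_k-c]^+-\Gamma(v)\Big|\le2\varepsilon\qquad(v\in Q).$$

Lemma 1, with $2\varepsilon$ and $2A$ in place of $\varepsilon$ and $A$, completes the proof. □

*Proof of Theorem 3.* Put $d=n-1$ and $z=(1,v/\sqrt d)$ for $v\in[-1,1]^d$. With $c=0$, the function in Lemma 1 is $\Gamma(v)=|z|/\sqrt{2\pi}$. The function $f(v)=(2\pi)^{-1/2}\sum_k|a_k\cdot z|$ is within $\varepsilon$ of $\Gamma$ on this cube. It has the form required by the lemma, because $|t|=2[t]^+-t$. Apply Lemma 1 with $a=1$ and with $2A$ in place of $A$. □
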